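\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Sm}{\mathbf{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\XL}{\mathcal{X}_{\mathrm{LLV}}}
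\newcommand{\YL}{\mathcal{Y}_{\mathrm{LLV}}}
\newcommand{\pD}{p_{\mathcal{D}}}
\newcommand{\dLLV}{d^{\lambda}_{\mathrm{LLV}}}
\newcommand{\dSVD}{d_{\mathrm{SVD}}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\dfg}{d_{\f,\g}}
\DeclareMathOperator{\sd}{std}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{How Similar Are the Representations of Models\\ Close in Distribution?\\ A Short Proof of a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What the predictions of a neural network reveal about its representations is a basic question of identifiability theory. For softmax models with $M$-dimensional representations, Nielsen, Marconato, Dittadi and Gresele proved that a log-likelihood variance distance of at most $\epsilon$ forces a representational dissimilarity of at most $2M\epsilon$. Their argument rests on perturbation theory for singular values. We prove their theorem in a few lines, from the fact that the trace of a matrix is at most the sum of its singular values. The proof needs none of their rank hypotheses and gives the stronger bound $\min\{1,2\epsilon^2\}$, confirming their conjecture that a tighter bound exists. We then show that this bound is optimal in every dimension.
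\end{abstract}

\section{Introduction}

Networks trained separately on one task often arrive at related representations, and many measures have been proposed to quantify the resemblance~\cite{raghu,kornblith,williams}. Identifiability theory explains the extreme case. If two softmax models define exactly the same conditional distribution, and their representations are sufficiently diverse, then an invertible linear map relates those representations~\cite{khemakhem,roeder,lachapelle}.

Nielsen et al.~\cite{source} studied what remains true when the distributions are only close. They showed that closeness in Kullback--Leibler (KL) divergence is not enough. They then introduced a distance $\dLLV$ between distributions and a dissimilarity $\dfg$ between representations, and proved as their main bound~\cite[Theorem~4.7]{source} that
\begin{equation}\label{eq:original}
\dLLV\le\epsilon\quad\Longrightarrow\quad \dfg\le 2M\epsilon ,
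\end{equation}
where $M$ is the dimension of the representations. The dissimilarity is defined through the singular values of a cross-correlation matrix, and their proof tracks each singular value with Weyl's inequality.

We ask: \textbf{How much do we need to know about this matrix in order to prove the bound?} Its diagonal suffices. Only the sum of the singular values enters the dissimilarity, that sum is at least the trace, and $\dLLV$ controls each diagonal entry directly.

The \textbf{contributions and organization} of this paper are:
\begin{itemize}
\item We prove \eqref{eq:original} from the definitions, without matrix perturbation theory or auxiliary lemmas. The same lines give $\dfg\le 2\epsilon^2$ under fewer hypotheses (Section~\ref{sec:main}, Theorem~\ref{thm:main}).
\item We exhibit models which attain $2\epsilon^2$ in every dimension (Section~\ref{sec:tight}).
\item As a complement, we give a short proof that small KL divergence offers no such guarantee (Section~\ref{sec:kl}).
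\end{itemize}
The proof of the main theorem does not use the last two items.

\section{Model Class and Notation}\label{sec:prelim}

Inputs $\x\in\X$ have distribution $\pD$, and labels $y$ lie in a finite set $\Y$. We write $\sd_{\x}$ for the standard deviation under $\x\sim\pD$, and $\sd_y$ for the standard deviation when $y$ is uniform on $\Y$. The cross-covariance matrix of two random vectors $\z,\z'$ is $\Sm_{\z\z'}$.

\paragraph{Model class.}
As in~\cite{roeder,source}, a model consists of an \emph{embedding} $\f:\X\to\R^M$ and an \emph{unembedding} $\g:\Y\to\R^M$, both nonparametric. Its distribution is
\begin{equation}\label{eq:model}
p_{\f,\g}(y\mid\x)=\frac{\exp(\f(\x)^\top\g(y))}{Z(\x)},\qquad Z(\x)\coloneqq\sum_{y\in\Y}\exp(\f(\x)^\top\g(y)).
\end{equation}
We compare two models $(\f,\g)$ and $(\f',\g')$, with distributions $p$ and $p'$. A prime always marks the second member of a pair.

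\paragraph{Pivots.}
Fix a set $\XL\subset\X$ containing a pivot input $\x_0$, and a set $\YL\subset\Y$ containing a pivot label $y_0$. Choose any $M$ further inputs $\x_1,\dots,\x_M\in\XL$ and any $M$ further labels $y_1,\dots,y_M\in\YL$. Let $\Lm$ be the $M\times M$ matrix with columns $\g(y_i)-\g(y_0)$, and $\Nm$ the one with columns $\f(\x_j)-\f(\x_0)$. The representations are compared through the random vectors
\begin{equation}\label{eq:zw}
\z\coloneqq\Lm^\top\f(\x),\qquad \w\coloneqq\Nm^\top\g(y),
\end{equation}
and their counterparts $\z',\w'$ for the second model. The upper bound below holds for every choice of the $\x_j$ and $y_i$, and hence for the maximum over these choices.

\section{Closeness in Distribution Bounds Dissimilarity Quadratically}\label{sec:main}

We recall the two notions of distance from~\cite[Definitions~4.4--4.6]{source} (Sections~\ref{sec:llv} and~\ref{sec:svd}), and then prove the bound (Section~\ref{sec:proof}).

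\subsection{The Distance Between Distributions}\label{sec:llv}

In this subsection, $y_i$ and $\x_j$ range over all non-pivot elements of $\YL$ and $\XL$. Put
\[
\psi_{\x}(y_i;p)\coloneqq\sd_{\x}\log\frac{p(y_i\mid\x)}{p(y_0\mid\x)},\qquad
\psi_{y}(\x_j;p)\coloneqq\sd_{y}\log\frac{p(y\mid\x_j)}{p(y\mid\x_0)} .
\]
We assume only that we can divide by these numbers. This is the purpose of~\cite[Assumption~4.3]{source}, and without it the distance is undefined.

\begin{assumption}\label{ass}
All the numbers $\psi_{\x}(y_i;\cdot)$ and $\psi_y(\x_j;\cdot)$ are finite and non-zero, for both $p$ and $p'$.
\end{assumption}

\begin{definition}[Log-likelihood variance distance]\label{def:llv}
Let
\[
A_i(\x,y)\coloneqq\frac{\log p(y\mid\x)}{\psi_{\x}(y_i;p)}-\frac{\log p'(y\mid\x)}{\psi_{\x}(y_i;p')},\qquad
B_j(\x,y)\coloneqq\frac{\log p(y\mid\x)}{\psi_{y}(\x_j;p)}-\frac{\log p'(y\mid\x)}{\psi_{y}(\x_j;p')} .
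\]
For $\lambda>0$, set $\dLLV(p,p')\coloneqq\max\{t_1,t_2,\lambda t_3,\lambda t_4\}$, where
\begin{align*}
t_1&\coloneqq\max_i\,\{\sd_{\x}A_i(\x,y_i),\ \sd_{\x}A_i(\x,y_0)\}, &
t_3&\coloneqq\max_i|\psi_{\x}(y_i;p)-\psi_{\x}(y_i;p')|,\\
t_2&\coloneqq\max_j\,\{\sd_{y}B_j(\x_j,y),\ \sd_{y}B_j(\x_0,y)\}, &
t_4&\coloneqq\max_j|\psi_{y}(\x_j;p)-\psi_{y}(\x_j;p')|.
\end{align*}
\end{definition}

\subsection{The Dissimilarity Between Representations}\label{sec:svd}

A hat denotes coordinate-wise standardization: $\hat z_i\coloneqq(z_i-\mathbb{E}z_i)/\sd z_i$.

\begin{definition}[Representational dissimilarity]\label{def:svd}
For random vectors $\z,\z'$ in $\R^M$, take a singular value decomposition $\Cm\coloneqq\Sm_{\hat\z\hat\z'}=\sum_{i=1}^M\sigma_i\vu_i\vv_i^\top$, with $\sigma_i\ge0$ and orthonormal bases $(\vu_i)$, $(\vv_i)$. Set
\[
\dSVD(\z,\z')\coloneqq 1-\frac1M\sum_{i=1}^M\Cov[\vu_i^\top\hat\z,\vv_i^\top\hat\z']=1-\frac1M\sum_{i=1}^M\sigma_i .
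\]
The two expressions agree because the $i$-th covariance is $\vu_i^\top\Cm\vv_i=\sigma_i$. With the vectors of \eqref{eq:zw}, the dissimilarity of the two models is
\[
\dfg\coloneqq\max\{\dSVD(\z,\z'),\ \dSVD(\w,\w')\}.
\]
\end{definition}

\subsection{Bounding the Dissimilarity via the Trace}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $(\f,\g)$ and $(\f',\g')$ satisfy Assumption~\ref{ass}. For all $\lambda>0$ and $\epsilon\ge0$,
\[
\dLLV(p,p')\le\epsilon\quad\Longrightarrow\quad \dfg\le\min\{1,2\epsilon^2\}\le 2M\epsilon .
\]
\end{theorem}

\begin{proof}
Since $\vu_i$ and $\vv_i$ are unit vectors, $\tr\Cm=\sum_i\sigma_i\vv_i^\top\vu_i\le\sum_i\sigma_i$. Since $\hat z_i$ and $\hat z_i'$ have unit variance, $\Var[\hat z_i-\hat z'_i]=2-2C_{ii}$. Therefore
\begin{equation}\label{eq:trace}
\dSVD(\z,\z')\le 1-\frac{\tr\Cm}{M}=\frac1{2M}\sum_{i=1}^M\Var[\hat z_i-\hat z'_i],
\end{equation}
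and the same holds for $\w,\w'$. By \eqref{eq:model} and \eqref{eq:zw},
\[
z_i=\log\frac{p(y_i\mid\x)}{p(y_0\mid\x)},\qquad
w_j=\log\frac{p(y\mid\x_j)}{p(y\mid\x_0)}+\log\frac{Z(\x_j)}{Z(\x_0)} .
\]
Thus $\sd z_i=\psi_{\x}(y_i;p)$ and $\sd w_j=\psi_y(\x_j;p)$, and likewise for the second model. So, up to additive constants,
\[
\hat z_i-\hat z_i'=A_i(\x,y_i)-A_i(\x,y_0),\qquad
\hat w_j-\hat w_j'=B_j(\x_j,y)-B_j(\x_0,y).
\]
Each term on the right has standard deviation at most $\epsilon$, so by the triangle inequality each difference has standard deviation at most $2\epsilon$. Now \eqref{eq:trace} gives $\dfg\le(2\epsilon)^2/2=2\epsilon^2$. Finally, $\dfg\le1$ because singular values are non-negative, and $\min\{1,2\epsilon^2\}\le\sqrt2\,\epsilon\le2M\epsilon$.
\end{proof}

\begin{remark}\label{rem:hyp}
Theorem~\ref{thm:main} contains~\cite[Theorem~4.7]{source}. That statement further requires that (1) $\YL$ omits exactly one label, and all matrices $\Lm,\Lm',\Nm,\Nm'$ formed from $\XL$ and $\YL$ are invertible; (2) $\pD(\x)>0$ on $\XL$; and (3) $\Sm_{\z\z}$, $\Sm_{\z\z'}$, $\Sm_{\w\w}$ and $\Sm_{\w\w'}$ are non-singular. We used none of these conditions.
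\end{remark}

\section{The Quadratic Bound Is Attained in Every Dimension}\label{sec:tight}

The estimate $2\epsilon^2$ came from the trace inequality and the triangle inequality. Both can be equalities at once, even under the original hypotheses (full proof in Appendix~\ref{app:tight}).

\begin{proposition}\label{prop:tight}
For every $M\ge1$ and $0<\epsilon<1/\sqrt2$, there are a distribution on a finite input set and two models with $M+2$ labels which satisfy Assumption~\ref{ass} and conditions (1)--(3) of Remark~\ref{rem:hyp}, and for which
\[
\dLLV(p,p')=\epsilon\ \text{ for all }\lambda>0,\qquad \dfg=2\epsilon^2 .
\]
\end{proposition}

\begin{proof}[Proof sketch]
The models share their unembeddings. Their embeddings differ only along the all-ones direction, where they carry two positively correlated random signs. The matrix $\Cm$ is then symmetric positive definite, so its trace is the sum of its singular values. We tune the normalizer so that flipping the sign moves $\log p(y_i\mid\x)$ and $\log p(y_0\mid\x)$ by opposite amounts. This gives equality in the triangle inequality.
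\end{proof}

Letting $\epsilon\uparrow1/\sqrt2$ in the proposition gives dissimilarities tending to $1$. Hence, for all $M$, $\lambda$ and $\epsilon$, the best possible bound in terms of these parameters is $\min\{1,2\epsilon^2\}$.

\section{Closeness in KL Divergence Gives No Such Bound}\label{sec:kl}

The negative results of~\cite[Theorem~3.1 and Corollary~3.2]{source} also have a short proof. We keep their idea of scaling up the unembeddings of two models which agree on the most probable label. For $\rho>0$, write $p_\rho\coloneqq p_{\f,\rho\g}$ and $p'_\rho\coloneqq p_{\f',\rho\g'}$. Let $K_\rho(\x)\coloneqq D_{\mathrm{KL}}(p_\rho(\cdot\mid\x)\,\|\,p'_\rho(\cdot\mid\x))$ and $\dKL(p_\rho,p'_\rho)\coloneqq\mathbb{E}_{\x}K_\rho(\x)$. Given a labeling $\bar y:\X\to\Y$, define for $y\ne\bar y(\x)$ the \emph{margins}
\[
\alpha_y(\x)\coloneqq\f(\x)^\top\big(\g(\bar y(\x))-\g(y)\big),\qquad
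\beta_y(\x)\coloneqq\f'(\x)^\top\big(\g'(\bar y(\x))-\g'(y)\big).
\]

\begin{proposition}\label{prop:kl}
\textup{(a)} If all margins are positive, then $K_\rho(\x)\to0$ for every $\x$ as $\rho\to\infty$. If they all lie in one compact subset of $(0,\infty)$, then $\dKL(p_\rho,p'_\rho)\to0$, and the cross-entropy losses of both models on the labels $\bar y$ tend to $0$.

\textup{(b)} Let $M\ge2$ and $|\Y|\ge M+1$. Suppose that every class of $\bar y$ has positive probability, and that some class splits into three parts of positive probability. Then there are two models with margins in a compact subset of $(0,\infty)$ such that neither of $\f(\x),\f'(\x)$ is almost surely a function of the other. Both satisfy the diversity condition: the values of each of $\f,\g,\f',\g'$ affinely span $\R^M$.
\end{proposition}

The embeddings do not depend on $\rho$, so they remain equally far from a linear relation while the divergence vanishes. The proof is in Appendix~\ref{app:kl}, where we also show that positive margins alone do not imply $\dKL\to0$.

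\section{Discussion}

\paragraph{Limitations.}
Theorem~\ref{thm:main} is informative for $\epsilon<1/\sqrt2$, whereas \eqref{eq:original} needs $\epsilon<1/(2M)$. The CIFAR-10 pair reported in~\cite[Section~5.1]{source} has $\dLLV\approx1.55$ and lies outside both ranges. Also, although the inequality does not need $\Lm,\Lm',\Nm,\Nm'$ to be invertible, invertibility is what turns a linear relation between the vectors in \eqref{eq:zw} into one between the representations themselves.

\paragraph{What is simpler than before?}
The only earlier proof of \eqref{eq:original} that we know is the original one~\cite[Appendices~E.4--E.6]{source}. It treats $\Cm$ as a perturbation of a second matrix, $\Sm_{\hat\z\hat\z}$. It shows that the singular values of the latter sum to $M$, compares the two spectra by Weyl's inequality, passes from the spectral norm to the Frobenius norm, and bounds all $M^2$ entries of the perturbation by Cauchy--Schwarz. Inequality~\eqref{eq:trace} replaces these four steps. Discarding the off-diagonal entries also explains the better rate, because $1-C_{ii}$ is of second order in $\epsilon$. The remaining step, which splits $\hat z_i-\hat z'_i$ into two terms controlled by $\dLLV$, is due to Nielsen et al. They also record the identity $\Var[\hat z_i-\hat z_i']=2-2C_{ii}$~\cite[Appendix~E.1]{source}, but do not use it for the bound.

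\paragraph{Relation to shape distances.}
The trace inequality is classical. It is the comparison with the identity matrix in the orthogonal Procrustes problem, solved by Sch\"onemann~\cite{schonemann}. Williams et al.~\cite{williams} and Harvey et al.~\cite{harvey} use that solution to express shape distances between representations through sums of singular values. In their language, $2M\dSVD$ is a squared Procrustes distance between standardized vectors, and \eqref{eq:trace} says that the best orthogonal alignment is at least as good as none. Our observation is that $\dLLV$ already controls the unaligned error.

\paragraph{Approximate identifiability.}
In later work, Nielsen et al.~\cite{logit} bound the mean canonical correlation from below by $1-d_{\mathrm{logit}}^2/(M\mu_M)$. Here $d_{\mathrm{logit}}$ is the root mean square distance between centered logit vectors, and $\mu_M$ is the $M$-th eigenvalue of the logit covariance. That bound is quadratic too, but it concerns a different pair of measures and its constant depends on the model. Nelson et al.~\cite{nelson} study near-identifiability of earlier layers under bi-Lipschitz conditions.

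\paragraph{Conclusion and outlook.}
The link between $\dLLV$ and $\dfg$ comes down to correlations of single coordinates. This gives a short proof and the exact worst-case bound, which settles the conjecture on a tighter, possibly non-linear bound in~\cite[Section~6]{source}. It remains to understand when training brings two models within distance $1/\sqrt2$ of each other.

\appendix

\section{The Quadratic Bound Is Attained -- Details}\label{app:tight}

Let $\e_1,\dots,\e_M$ be the standard basis of $\R^M$, and let $\one$ be their sum.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
\textbf{Construction.} Choose $\eta>0$ so small that $v\coloneqq1+\eta^2(M-1)/M^2$ satisfies $2\epsilon^2v<1$, and put $r\coloneqq1-2\epsilon^2v\in(0,1)$. The inputs are the triples $\x=(a,b,j)\in\{\pm1\}^2\times\{1,\dots,M\}$, with $\pD(\x)=(1+rab)/(4M)>0$. Thus $a,b$ are uniform signs with correlation $r$, and $j$ is uniform and independent of them. The labels are $y_0,\dots,y_M$ and $y_*$. Define $\g'=\g$ and
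\begin{gather*}
\g(y_0)=\mathbf 0,\qquad \g(y_i)=\e_i\quad(1\le i\le M),\qquad \g(y_*)=\one/M,\\
\f(\x)=(a+\kappa)\one+\eta\e_j,\qquad \f'(\x)=(b+\kappa)\one+\eta\e_j,
\end{gather*}
where $e^{-\kappa}=e^\eta+M-1+e^{\eta/M}$. Let $\YL$ omit $y_*$. Let $\XL$ consist of $\x_0=(-1,-1,1)$ and $\x_j=(1,1,j)$ for $1\le j\le M$.

\textbf{Unembeddings.} We have $\Lm=\Lm'=\mathbf I$. Since $\f=\f'$ on $\XL$, also $\Nm=\Nm'$ and $\w=\w'$. The columns of $\Nm$ are $2\cdot\one+\eta(\e_j-\e_1)$. Their span contains $\one$ and every $\e_j-\e_1$, so $\Nm$ is invertible. The values of $\g$ affinely span $\R^M$, so $\Sm_{\w\w}=\Sm_{\w\w'}$ is positive definite. In particular, every $\psi_y$ is positive. As $p=p'$ on $\XL$, we get $t_2=t_4=0$. By \eqref{eq:trace}, $\dSVD(\w,\w')\le0$.

\textbf{Embeddings.} Here $\z=\f(\x)$ and $\z'=\f'(\x)$. The covariance of $\e_j$ is $\mathbf\Gamma=\mathbf I/M-\one\one^\top/M^2$, which is positive semidefinite with kernel $\R\one$. Hence
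\[
\Sm_{\z\z}=\Sm_{\z'\z'}=\one\one^\top+\eta^2\mathbf\Gamma
\qquad\text{and}\qquad
\Sm_{\z\z'}=r\one\one^\top+\eta^2\mathbf\Gamma
\]
are symmetric positive definite, with diagonal entries $v$ and $r+v-1$ respectively. So every $\psi_{\x}$ equals $\sqrt v$, and $t_3=0$. We have now checked Assumption~\ref{ass} and conditions (1)--(3). The singular values of $\Cm=\Sm_{\z\z'}/v$ are its eigenvalues, and therefore
\[
\dfg=\dSVD(\z,\z')=1-\frac{\tr\Cm}{M}=\frac{1-r}{v}=2\epsilon^2 .
\]

\textbf{Distance between the distributions.} By the choice of $\kappa$, and because $a=\pm1$, we have $Z(\x)=1+e^a=e^{a/2+c}$ with $c\coloneqq\log(2\cosh\frac12)$. Thus
\[
\log p(y_0\mid\x)=-\frac a2-c,\qquad \log p(y_i\mid\x)=\frac a2+\eta\,\e_i^\top\e_j+\kappa-c .
\]
The same formulas hold for $p'$ with $b$ in place of $a$. It follows that
\[
A_i(\x,y_i)=-A_i(\x,y_0)=\frac{a-b}{2\sqrt v},
\]
which has variance $(2-2r)/(4v)=\epsilon^2$. So $\dLLV(p,p')=t_1=\epsilon$ for every $\lambda$.
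\end{proof}

\section{Closeness in KL Divergence -- Details}\label{app:kl}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
(a) Fix $\x$ and omit it from the notation. For $y\ne\bar y$ we have $p_\rho(y)\le e^{-\rho\alpha_y}$ and $p'_\rho(y)=e^{-\rho\beta_y}p'_\rho(\bar y)$. The loss of the second model is
\[
-\log p'_\rho(\bar y)=\log\Big(1+\sum_{y\ne\bar y}e^{-\rho\beta_y}\Big)\le\sum_{y\ne\bar y}e^{-\rho\beta_y},
\]
and the first model satisfies the same bound with $\alpha_y$. Since entropy is non-negative,
\[
0\le K_\rho\le-\sum_y p_\rho(y)\log p'_\rho(y)\le\sum_{y\ne\bar y}\big(\rho\beta_ye^{-\rho\alpha_y}+e^{-\rho\beta_y}\big).
\]
These upper bounds tend to $0$. They do so uniformly in $\x$ if the margins lie in a compact subset of $(0,\infty)$.

(b) Let $\g=\g'$ assign distinct unit vectors to the labels, among them the affinely independent vectors $\e_1,\dots,\e_M,-\e_1$. For each label choose a unit vector $\mathbf n(y)\perp\g(y)$. Choose signs $s(\x),s'(\x)$ such that $(s,s')$ equals $(1,1)$, $(1,-1)$ and $(-1,1)$ on the three given parts, and $(1,1)$ elsewhere. With $\bar y=\bar y(\x)$, put
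\[
\f(\x)=\g(\bar y)+\delta s(\x)\mathbf n(\bar y),\qquad
\f'(\x)=\g(\bar y)+\delta s'(\x)\mathbf n(\bar y).
\]
The margins take finitely many values. At $\delta=0$ they are positive, and the embeddings affinely span $\R^M$. Both properties persist for small $\delta>0$. The first and second parts have the same value of $\f$ and different values of $\f'$. The first and third have the same value of $\f'$ and different values of $\f$. So neither embedding is a function of the other.
\end{proof}

\begin{remark}
The formal statement in~\cite[Appendix~C.1]{source} asks for unembeddings of a common norm, and for embeddings $\f(\x),\f'(\x)$ of equal norm which make the same acute angle with the unembedding of their unique most probable label. The models in (b) meet these requirements.

That statement also asserts that $\dKL\to0$ for every such pair. Part (a) gives this pointwise, and hence for every finitely supported $\pD$. For general $\pD$ an extra condition is needed, as the sequence used there shows. Take $M=2$, and let $\g$ and $\g'$ send $(y_1,y_2,y_3)$ to $(\e_1,\e_2,-\e_1)$ and $(\e_1,\e_2,-\e_2)$. For $n\ge1$, put $\theta_n=\pi/(4n)$, and let $\f(\x_n)$ and $\f'(\x_n)$ be the unit vectors at angles $3\pi/4+\theta_n$ and $5\pi/4+\theta_n$. The requirements hold with $\bar y=y_3$, and
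\[
\alpha_{y_2}(\x_n)=\sqrt2\sin\theta_n\le 2/n,\qquad \beta_{y_2}(\x_n)=2\cos(\pi/4-\theta_n)\ge1 .
\]
For $n\ge\rho$ this gives $p_\rho(y_2\mid\x_n)\ge e^{-2}/3$ and $-\log p'_\rho(y_2\mid\x_n)\ge\rho$. The entropy is at most $\log 3$, so $K_\rho(\x_n)\ge\rho/(3e^2)-\log3$. If $\pD(\x_n)=1/(n(n+1))$ and $\rho$ is an integer, these inputs have total probability $1/\rho$. Hence $\dKL\ge1/(3e^2)-(\log3)/\rho$, which does not tend to $0$.
\end{remark}

\end{document}
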